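# The Exact Error Exponent of the Sparse Spectrum ELBO for Spectral Mixture Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral mixture kernel can be trained cheaply by replacing its spectral density with $M$ sampled spectral points. For $N$ observations, Jung, Song & Park (2022) bound the resulting error in the evidence lower bound (ELBO) by $O(N^2\sqrt{\log N/M})$. A standard variance argument lowers this to $N^{1+o(1)}/M$. We determine the true order, for every budget $M$ and every allocation to the mixture components, when the inputs fill a bounded region of fixed dimension and the outputs follow the model. With equal allocation the mean error is $N^{\gamma+o(1)}/M$, where $\gamma$ is explicit. As $M$ grows, the error first falls from $N$ to $\sqrt N$ and stays there for all larger polylogarithmic budgets. It then equals $N^{(1-\theta)/(2-\theta)+o(1)}$ at $M=\exp((\log N)^\theta)$, $0<\theta<1$, and $N^{o(1)}/M$ at polynomial budgets. The upper bound extends to arbitrary bounded inputs and arbitrary outputs. We also give an unbiased sampler that removes the plateau and has the best error exponent among approximations of the same rank.

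## 1. Introduction

The stationary kernel of a Gaussian process ($\mathcal{GP}$) is determined by a measure $\nu$ on frequencies:

$$k(x-x')=\int \cos\big(2\pi s^T(x-x')\big)\,d\nu(s).\tag{1}$$

A Gaussian mixture $\nu$ gives the spectral mixture (SM) kernel of Wilson & Adams (2013). To train it, Jung et al. (2022) draw $M$ frequencies from the mixture components and average the resulting log likelihood. They call the method sampling-based variational sparse spectrum (SVSS). One evaluation costs $O(NM^2)$.

Their main guarantee, Proposition 3.2, bounds the error of this objective by the spectral-norm error of the kernel matrix. Their Proposition 3.1 controls that norm, and their Proposition 3.3 allocates the spectral points to reduce it. However, the resulting bound tends to zero only when $M\gg N^4\log N$, whereas SVSS is useful only when $M\ll N$.

We find the actual size of the error by comparing the sampled and exact spectral measures on polynomials of degree about $\log N/\log\log N$. The contributions are:

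- **Exact exponent**: we prove matching upper and lower bounds on the ELBO error at every budget. In particular, $N^c$ points per component make the mean error vanish, for any $c>0$.
- **A square-root plateau**: no allocation of polylogarithmically many points brings the error below $N^{1/2-o(1)}$. On the plateau, the population ELBO has no maximizer near the true hyperparameters.
- **Optimal sampling**: an over-dispersed, reweighted sampler attains the exponent forced by rank.

## 2. Preliminaries

**Spectral Mixture Kernel:** Let $\nu=\sum_{q=1}^Q w_q\,\mathcal N(\mu_q,\mathrm{diag}(\sigma_q^2))$ on $\mathbb R^D$, with positive weights and variances, and let $W=\sum_qw_q$. For inputs $X=\{x_n\}_{n=1}^N$ and noise variance $\sigma_\epsilon^2>0$, put

$$Z(s)=\big[\cos(2\pi s^T(x_n-x_{n'}))\big]_{n,n'},\qquad K=\int Z\,d\nu,\qquad A=K+\sigma_\epsilon^2I.$$

**Random Fourier Features (RFF):** SVSS draws $m_q\ge1$ points $s_{q,i}$ from component $q$, all independently. We write $\tilde s$ for the sample, $M=\sum_qm_q$ and $m=\min_qm_q$. The approximation is

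$$\hat\nu=\sum_{q,i}\frac{w_q}{m_q}\delta_{s_{q,i}},\qquad \hat K=\int Z\,d\hat\nu,\qquad \hat A=\hat K+\sigma_\epsilon^2I.\tag{2}$$

The matrix $\hat K$ has mean $K$ and rank at most $2M$.

**Error of the ELBO Estimator:** Define

$$\mathcal E=\log\mathcal N(Y;0,A)-\log\mathcal N(Y;0,\hat A),\qquad G(Y)=\mathrm E_{\tilde s}\,\mathcal E.$$

The error in Eq. (11) of Jung et al. is an average of $J$ copies of $\mathcal E$. Their Proposition 3.2, read as a bound on its mean, is

$$G(Y)\le\frac{\|Y\|^2+N\sigma_\epsilon^2}{2\sigma_\epsilon^4}\,\mathrm E\|K-\hat K\|_2.\tag{3}$$

We say that $Y$ *follows the model* if $Y\sim\mathcal N(0,A)$ independently of $\hat K$. Averaging over such $Y$ gives

$$\bar G=\mathrm E_Y\,G(Y)=\mathrm E_{\tilde s}\,\mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,\hat A)\big).$$

We also use $H(Y)=Y^TA^{-1}KA^{-1}Y$, the squared RKHS norm of the exact posterior mean. It is at most $\|Y\|^2/(4\sigma_\epsilon^2)$.

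**Asymptotic Setting:** The dimension and hyperparameters are fixed, $\|x_n\|_1\le R$ for a fixed $R$, and $N\to\infty$. Put

$$\kappa=\frac{\log N}{\log\log N},\qquad \tau=\lim\frac{(2\,D!\,M)^{1/D}}{\kappa}\in[0,\infty],\qquad \theta=\lim\min\Big\{1,\frac{\log\log 3M}{\log\log N}\Big\}.$$

We assume these limits exist, as they always do along subsequences. Note that $\tau<\infty$ implies $\theta=0$, and $\theta<1$ implies $M=N^{o(1)}$.

Let $L=\lceil\log^2N\rceil$. The inputs are *space-filling* if some fixed axis-parallel cube, cut into $L^D$ equal cells, has at least $cNL^{-D}$ inputs in every cell, for a fixed $c>0$. Regular grids qualify. By the Chernoff bound, so do almost all i.i.d. sequences whose density is bounded below on a cube. Only the lower bounds use this condition.

All $o(1)$ terms are uniform over $Y$, the allocation, and the inputs satisfying the stated conditions. The phrase "$V\le N^{c+o(1)}$ in probability" means that $\Pr(V>N^{c+\varepsilon})\to0$ for every $\varepsilon>0$. Lower bounds and equalities are read likewise.

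## 3. Methodology

We first analyze the estimator (2) as it stands, and then change how it samples.

### 3.1. Error of the Approximate Inference

Two exponents appear. The first describes the typical error and the second describes the mean:

$$\gamma_0=\max\Big\{1-\tau,\ \frac{1-\theta}{2-\theta}\Big\},\qquad
\gamma=\begin{cases}1-\sqrt\tau+\tau/2,& D=1\text{ and }4/9<\tau<1,\\ \gamma_0,&\text{otherwise.}\end{cases}\tag{4}$$

**Kernel Approximation:** In place of $\|K-\hat K\|_2$, we study the largest factor by which $\hat A$ underestimates a variance:

$$\Lambda=\max_{u\ne0}\frac{u^TAu}{u^T\hat Au}.$$

**Proposition 3.1.** *We have $\mathrm E\Lambda\le N^{\gamma+o(1)}$, and $\Lambda\le N^{\gamma_0+o(1)}$ in probability. For space-filling inputs, both hold with equality. The proof is in Appendix A.2.*

The exponent has an informal explanation. Consider the component of the signal of polynomial degree $t\kappa$. Its prior variance is $N^{-t+o(1)}$, while the data resolve variances down to $1/N$. The sampled frequencies have size at most about $\sqrt{\log M}$, so the approximate prior gives this component a variance of only $N^{-(2-\theta)t+o(1)}$. The approximation therefore loses the component at $t=1/(2-\theta)$, or at $t=\tau$ if it runs out of rank first. The loss costs $N^{1-t}$.

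**Error Analysis of the ELBO Estimator:** Our main result replaces (3).

**Proposition 3.2.** *For every budget and every allocation, the following hold.*

*(a) For all $Y\in\mathbb R^N$,*

$$G(Y)\le\frac{N^{\gamma+o(1)}}{m}\Big(H(Y)+\frac{\|Y\|^2}{N}\Big).\tag{5}$$

*(b) We have $\bar G\le N^{\gamma+o(1)}/m$. For space-filling inputs,*

$$\bar G=\frac{N^{\gamma+o(1)}}{m}.\tag{6}$$

*(c) If the inputs are space-filling, $Y$ follows the model and $\gamma_0>0$, then $\mathcal E=N^{\gamma_0+o(1)}$ in probability.*

*The proof is in Appendix A.3.*

Part (c) extends to the $J$-sample estimator for fixed $J$ by a union bound. For comparison, the standard variance argument (Lemma A.2) gives, for any inputs,

$$G(Y)\le\frac{NW}{2\sigma_\epsilon^2m}H(Y).\tag{7}$$

*Table 1. The mean error $\bar G$ up to factors $N^{o(1)}$, for $D\ge2$, space-filling inputs and equal allocation.*

| Budget | From (3) | From (7) | True order |
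|---|---|---|---|
| $2M\sim(\tau\kappa)^D/D!$, $0<\tau\le1/2$ | $N^2$ | $N$ | $N^{1-\tau}$ |
| Any larger polylogarithmic $M$ | $N^2$ | $N$ | $N^{1/2}$ |
| $M=\exp((\log N)^\theta)$, $0<\theta<1$ | $N^2$ | $N$ | $N^{(1-\theta)/(2-\theta)}$ |
| $M=N^c$, $c>0$ | $N^{2-c/2}$ | $N^{1-c}$ | $N^{-c}$ |

When $\theta<1$, the allocation has no effect on the exponent. This includes the Frobenius-optimal allocation of Jung et al.

When $D=1$ and $4/9<\tau<1$, the mean exceeds the typical error by a power of $N$. The rare event that all frequencies cluster near zero already accounts for this excess.

**Effect on Hyperparameter Learning:** Let $Y$ follow the model with hyperparameters $\phi_0$. For a candidate $\phi=(\{w_q,\mu_q,\sigma_q\}_q,\sigma_\epsilon)$, the population ELBO is

$$\mathcal L(\phi)=\mathrm E\log\mathcal N(Y;0,\hat A_\phi)-\sum_q\mathrm{KL}\big(\mathcal N(\mu_q,\mathrm{diag}(\sigma_q^2))\,\|\,\pi_q\big).$$

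The regularizer is that of Jung et al., with fixed Gaussian priors $\pi_q$.

**Proposition 3.3.** *Suppose the inputs are space-filling, $M\ge(\log N)^D$ and $\theta<1$. Let $\phi_N$ be $\phi_0$ with every weight multiplied by $N$. For every compact set $\Phi$ of hyperparameters,*

$$\sup_{\phi\in\Phi}\mathcal L(\phi)\le\mathcal L(\phi_N)-N^{\gamma-o(1)}.$$

*The proof is in Appendix A.4.*

Thus any maximizers of $\mathcal L$ leave every compact set, although the exact population likelihood is maximized at $\phi_0$.

### 3.2. A Strategy for Improving the Approximate Inference

**Tempered Sampling for Spectral Points:** The plateau arises because frequencies of size $\sqrt\kappa$ are almost never drawn. We therefore take independent $\epsilon_{q,i}\sim\mathcal N(0,I)$ and set

$$s_{q,i}=\mu_q+\sqrt\kappa\,\sigma_q\circ\epsilon_{q,i},\qquad
\hat\nu=\sum_{q,i}\frac{w_q}{m_q}\,\kappa^{D/2}e^{-(\kappa-1)\|\epsilon_{q,i}\|^2/2}\,\delta_{s_{q,i}}.\tag{8}$$

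The extra factor is the importance ratio, so $\mathrm E\hat K=K$. It does not depend on the hyperparameters. Reparameterization gradients and the cost per evaluation therefore carry over.

**Proposition 3.4.** *Let $M=N^{o(1)}$ and $\gamma_*=\max\{1-\tau,0\}$, and let $Y$ follow the model.*

*(a) Under (8), $\mathcal E\le N^{\gamma_*+o(1)}$ in probability. If $D\ge2$ or $M\ge\log N$, then also $\bar G\le N^{\gamma_*+o(1)}$.*

*(b) Suppose the inputs are space-filling and $\tau<1$. Every random positive semidefinite $\hat K$ of rank at most $2M$, independent of $Y$, has $\bar G\ge N^{\gamma_*-o(1)}$, and $\mathcal E\ge N^{\gamma_*-o(1)}$ in probability.*

*The proof is in Appendix A.5.*

Hence $M\sim\kappa^D/(2\,D!)$ is the smallest budget at which a subpolynomial error is possible, including the leading constant. Tempered sampling attains it. At the same budget, SVSS has error $N^{1/2+o(1)}$.

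## 4. Related Work

**Likelihood error of RFF.** Potapczynski et al. (2021) show that the bias of the RFF log likelihood is $O(1/M)$ for a fixed dataset. Eq. (6) gives the dependence on $N$ and covers small budgets, where the error is far from proportional to $1/M$. The bound (7) uses the usual Monte Carlo argument for RKHS functions (Rahimi & Recht, 2009), and we do not regard it as new.

**Spectral approximation.** Relative error measures such as $\Lambda$, and the leverage function in Appendix A.3, come from Bach (2017) and Avron et al. (2017). The latter show that $\tilde O(N/\sigma_\epsilon^2)$ ordinary RFFs give a spectral approximation. Their nearly matching lower bound uses input sets of growing diameter, so it is consistent with Proposition 3.1.

**Modified features.** Over-dispersed frequency sampling is also due to Avron et al. Daskalakis et al. (2022) use it to obtain KL divergence $\varepsilon N$ from $\varepsilon^{-2}\,\mathrm{polylog}\,N$ features. Deterministic quadrature gives small error with polylogarithmically many features (Mutný & Krause, 2018; Shustin & Avron, 2021). These results do not concern the estimator (2). Proposition 3.4 adds the exact exponent and the sharp constant in the budget.

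**Eigenvalue decay.** Rank lower bounds appear for inducing variables in Burt et al. (2020), and Proposition 3.4(b) follows the same idea. The different decay rates of Gaussian and band-limited kernels go back to Widom (1964). Ming & Yu (2026) prove super-exponential approximation rates and singular value decay for random feature methods. We know of no earlier derivation of the exponents (4).

## 5. Conclusion

On a bounded domain, the mean ELBO error of SVSS is $N^{\gamma+o(1)}/m$, with $\gamma$ given by (4). This is much smaller than earlier bounds allow, but it has a long plateau at $\sqrt N$. Reallocating the spectral points cannot remove the plateau, while widening and reweighting their distribution does.

# Supplementary Material

## A. Proofs

### A.1. Common Tools

Throughout, $N$ is large, and $c,C$ are positive constants that depend only on fixed quantities. We use three elementary estimates.

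- For fixed $t>0$ and $k=t\kappa+O(1)$, each of $\kappa^k$, $k^k$ and $k!$ is $N^{t+o(1)}$, while $C^k$ and $(\log\kappa)^k$ are $N^{o(1)}$.
- For $j=O(\kappa)$, Gaussian moments give $\int\|s\|^{2j}d\nu\le C(C\kappa)^j$.
- We always have $\Lambda\le1+NW/\sigma_\epsilon^2$.

Let $|P|_B=\max_{[-B,B]^D}|P|$. The following classical facts hold for polynomials $P=\sum_\alpha c_\alpha s^\alpha$ of degree at most $k$, where $1\le k\le2\kappa$.

- **(P1)** $|c_\alpha|B^{|\alpha|}\le C^k|P|_B$. This follows from Bernstein's growth inequality and Cauchy's estimate in each variable (Borwein & Erdélyi, 1995).
- **(P2)** If the cube is cut into $L^D$ equal cells, then $|P|\ge|P|_B/2$ throughout one cell. This follows from Markov's inequality $|\partial_jP|_B\le k^2|P|_B/B$ and from $L\ge4Dk^2$.
- **(P3)** If $P$ is real and $|P|\le1$ on a fraction $v$ of the cube, then $|P|_B\le(4D/v)^k$ (Brudnyi & Ganzburg, 1973).
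- **(P4)** $\|P\|_{L^4(\nu)}\le C^k\|P\|_{L^2(\nu)}$. This is Gaussian hypercontractivity (Janson, 1997), applied to each component.

For $u\in\mathbb R^N$, put $F_u(s)=\sum_nu_ne^{2\pi\mathrm i s^Tx_n}$. Then $u^TZ(s)u=|F_u(s)|^2$, so

$$u^TKu=\int|F_u|^2d\nu,\qquad u^T\hat Ku=\int|F_u|^2d\hat\nu.$$

The Taylor polynomial

$$T_kF_u(s)=\sum_{|\alpha|\le k}\frac{(2\pi\mathrm i)^{|\alpha|}}{\alpha!}\Big(\sum_nu_nx_n^\alpha\Big)s^\alpha$$

has even real part and odd imaginary part. Since $\|u\|_1^2\le N\|u\|^2$,

$$|F_u(s)-T_kF_u(s)|^2\le N\|u\|^2\frac{(2\pi R\|s\|_\infty)^{2k+2}}{((k+1)!)^2}.\tag{9}$$

For $k=\lfloor t\kappa\rfloor$ and $p\in\{2,4\}$, integration gives

$$\|F_u-T_kF_u\|_{L^p(\nu)}^2\le N^{1-t+o(1)}\|u\|^2.\tag{10}$$

**Lemma A.1.** *We have $\mathrm{tr}(A^{-1}K)\le N^{o(1)}$ and $\|F_u\|^2_{L^4(\nu)}\le N^{o(1)}(u^TKu+\|u\|^2/N)$.*

*Proof.* Take $t=2$ in (10). The subspace $\{u:T_kF_u=0\}$ has codimension at most $(k+1)^D$. Hence all but $(k+1)^D$ eigenvalues of $K$ are at most $N^{-1+o(1)}$, which gives the first claim. For the second, apply (P4) to $T_kF_u$ and use (10) in both norms. □

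**Lemma A.2.** *Put $a=A^{-1}Y$ and $\Delta=\hat K-K$.*

*(i) If $\hat K\succeq0$ and $\mathrm E\hat K=K$, then*

$$G(Y)\le\tfrac12\mathrm E\big[a^T\Delta\hat A^{-1}\Delta a\big]\le(1+\mathrm E\Lambda)H(Y).\tag{11}$$

*If $Y$ follows the model, then also $\mathcal E/(1+\Lambda)\le N^{o(1)}$ in probability. The estimator (2) satisfies (7).*

*(ii) For any random positive definite $\hat A$, we have $\bar G\ge\mathrm E\Lambda/4-1/2$. If $Y$ follows the model and $\Lambda\ge N^{c-o(1)}$ in probability with $c>0$, then $\mathcal E\ge N^{c-o(1)}$ in probability.*

*Proof.* (i) We have $A\hat A^{-1}A=A-\Delta+\Delta\hat A^{-1}\Delta$. Concavity of $\log\det$ then gives

$$2\mathcal E\le a^T\Delta\hat A^{-1}\Delta a-a^T\Delta a+\mathrm{tr}(A^{-1}\Delta).$$

The last two terms have mean zero. Since $\hat A^{-1}\preceq\Lambda A^{-1}$,

$$\Delta\hat A^{-1}\Delta\preceq2\hat K\hat A^{-1}\hat K+2K\hat A^{-1}K\preceq2\hat K+2\Lambda K.$$

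This proves (11), and also

$$2\mathcal E\le(2\Lambda+1)H(Y)+a^T\hat Ka+\mathrm{tr}(A^{-1}\hat K).$$

Under the model, $H(Y)$, $a^T\hat Ka$ and $\mathrm{tr}(A^{-1}\hat K)$ each have mean $\mathrm{tr}(A^{-1}K)$. Markov's inequality and Lemma A.1 give the bound in probability.

For (7), use $\hat A^{-1}\preceq\sigma_\epsilon^{-2}I$ and $\mathrm E\Delta^2\preceq\frac Wm\int Z^2d\nu\preceq\frac{NW}mK$.

(ii) Condition on $\hat A$. Let $\Lambda=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^{1/2}\hat A^{-1}A^{1/2}$. Then

$$\mathcal E=\sum_je_j,\qquad e_j=\tfrac12\big[(\lambda_j-1)g_j^2-\log\lambda_j\big],$$

with independent standard normal $g_j$. Every $e_j$ has nonnegative mean, and $\log\Lambda\le\Lambda/2$. This gives the first claim.

Also $\mathrm Ee^{-e_j}=1$, so $\sum_{j\ge2}e_j\ge-\log N$ with probability at least $1-1/N$. Finally, $g_1^2\ge1/\log N$ with probability tending to one. These two facts give the second claim. □

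### A.2. Proof for Proposition 3.1

Lemma A.3 converts a sampling inequality for polynomials into a bound on $\Lambda$. Lemmas A.4 and A.5 supply such inequalities. Lemma A.6 treats rare events in one dimension, and Lemma A.7 gives the lower bounds.

Call a probability measure $\rho$ on $[-B,B]^D$ *norming for degree $k$* if

$$|P|_B^2\le N^{o(1)}\int P^2d\rho$$

for every real polynomial $P$ of degree at most $k$ that is even or odd.

**Lemma A.3.** *Fix $\vartheta\in[0,1]$, $t\in(0,1]$ and $b>0$. Put $B=b\kappa^{\vartheta/2}$, $k=\lfloor t\kappa\rfloor$ and $\beta=1-(2-\vartheta)t$. Let $\hat\nu$ be any finite positive measure. If some $\rho$ on $[-B,B]^D$ is norming for degree $k$ and satisfies $\rho\le N^{\beta+o(1)}\hat\nu$, then $\Lambda\le N^{1-t+o(1)}$.*

*Proof.* Let $u^T\hat Au=1$ and $P=T_kF_u$. Then $\|u\|\le1/\sigma_\epsilon$ and $\int|F_u|^2d\rho\le N^{\beta+o(1)}$. By (9), $|F_u-P|^2\le N^{\beta+o(1)}$ on the cube.

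Apply the norming property to the real and imaginary parts of $P$. This gives $|P|_B^2\le N^{\beta+o(1)}$. By (P1) and the moment bound,

$$\|P\|^2_{L^2(\nu)}\le N^{\beta+o(1)}\max_{j\le k}(C\kappa/B^2)^j\le N^{\beta+(1-\vartheta)t+o(1)}=N^{1-t+o(1)}.$$

With (10), this gives $u^TAu\le1+\|F_u\|^2_{L^2(\nu)}\le N^{1-t+o(1)}$. □

**Lemma A.4.** *Fix $0<\vartheta<\theta$. Under (2), $\Lambda\le N^{(1-\vartheta)/(2-\vartheta)+o(1)}$ with probability at least $1-e^{-\sqrt M}$.*

*Proof.* Choose $q$ with $m_q\ge M/Q$. Put $B=\kappa^{\vartheta/2}$ and cut $[-B,B]^D$ into $L^D$ cells. Under component $q$, each cell has probability at least $p=e^{-CB^2}L^{-D}$. Because $\vartheta<\theta\le1$, we have both $p\ge M^{-o(1)}$ and $p\ge N^{-o(1)}$.

By the Chernoff bound, every cell has $\hat\nu$-mass at least $w_qp/2$, except with probability $L^De^{-m_qp/8}\le e^{-\sqrt M}$.

Restrict $\hat\nu$ to each cell, normalize, and let $\rho$ be the average of these measures. Then $\rho\le N^{o(1)}\hat\nu$. By (P2), $\int P^2d\rho\ge L^{-D}|P|_B^2/4$, so $\rho$ is norming. Apply Lemma A.3 with $t=1/(2-\vartheta)$. □

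The next proof combines maximal-determinant interpolation with a sample compression bound in the manner of Littlestone & Warmuth (1986).

**Lemma A.5.** *Let $M=N^{o(1)}$, and fix $t\in(0,1]$ with $t<\tau$. Let $\xi_1,\dots,\xi_M$ be independent vectors in $\mathbb R^D$ whose densities and second moments are bounded by a constant. There is a constant $b$ such that, with probability at least $1-4e^{-M}$, the uniform measure on the points lying in $[-b,b]^D$ is norming for degree $k=\lfloor t\kappa\rfloor$.*

*Proof.* Fix a parity. The real polynomials of that parity and degree at most $k$ form a space of dimension $d\sim k^D/(2\,D!)$. Since $t<\tau$, we have $M-d\ge\delta M$ for a fixed $\delta>0$. Choose $\eta\in(0,1)$ with $2\eta^\delta\le1/e$, so that $2^M\eta^{M-d}\le e^{-M}$.

Choose $b$ so that each point falls outside the cube with probability at most $\eta/2$. By (P3), there is a constant $C_0$ such that

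$$\Pr\big(\xi_i\notin[-b,b]^D\text{ or }|P(\xi_i)|\le1\big)\le\eta\qquad\text{whenever }|P|_b>C_0^k.\tag{12}$$

At least $d$ points lie in the cube, except with probability $2^M\eta^{M-d}$. Among them, choose $d$ points that maximize the absolute interpolation determinant, which is almost surely nonzero. By Cramer's rule, their Lagrange polynomials $P_1,\dots,P_d$ are bounded by one at every sample point in the cube.

Suppose that $|P_j|_b>C_0^k$ for some $j$, and take the first such $j$. Then all the other $M-d$ points satisfy the event in (12) for $P_j$. For a fixed set of $d$ indices, conditioning on those points bounds the probability of this by $\eta^{M-d}$. There are at most $2^M$ index sets.

Thus, except with probability $2e^{-M}$, every $P$ in the space satisfies

$$|P|_b\le d\,C_0^k\max\{|P(\xi_i)|:\xi_i\in[-b,b]^D\}.$$

Since $Md^2C_0^{2k}=N^{o(1)}$, a union bound over the two parities completes the proof. □

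**Lemma A.6.** *Let $D=1$, $\theta=0$ and $\tau_1=\min\{\tau,1\}$. Fix $0<t<\min\{\tau,1/2\}$ and $\varepsilon>0$. Under (2),*

$$\Pr(\Lambda>N^{1-t+\varepsilon})\le N^{-I(t)+o(1)},\qquad I(t)=\frac{\tau_1(1-2t)}{4t}.$$

*Proof.* **Choice of nodes.** Fix $M_1=\min\{M,\lceil\kappa/2\rceil\}$ of the sample indices, and put $B=\log\kappa$. Call a point *regular* if $e^{-B^2}\le|s|\le B$. Each point is irregular with probability at most $e^{-cB^2}$.

The probability of at least $r_0=\lceil\kappa/\sqrt B\rceil$ irregular points is at most $2^{M_1}e^{-c\kappa B^{3/2}}$. This is smaller than every power of $1/N$. Outside this event, keep $M_2=M_1-r_0\sim\tau_1\kappa/2$ regular points. Put $r=\lfloor t\kappa/2\rfloor<M_2$.

The squares of the kept points are almost surely distinct. Put them in Leja order (Reichel, 1990): with $\omega_j(v)=\prod_{l<j}(v-v_l)$, let $v_j$ maximize $|\omega_j|$ among them. Write $d_j=|\omega_j(v_j)|$. Then $d_{j+1}\le B^2d_j$.

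**Interpolation.** Let $u^T\hat Au=1$. Every atom of $\hat\nu$ has mass at least $c/M$, so $|F_u|\le N^{o(1)}$ at the sample points. Since $F_u(-s)=\overline{F_u(s)}$, the interpolant of $F_u$ at $\pm\sqrt{v_0},\dots,\pm\sqrt{v_r}$ is

$$P(s)=p_1(s^2)+\mathrm i s\,p_2(s^2).$$

Here $p_1,p_2$ are real polynomials of degree at most $r$. Their values at $v_0,\dots,v_r$ are bounded by some $U\le e^{B^2}N^{o(1)}=N^{o(1)}$.

Write either polynomial as $\sum_{j\le r}c_j\omega_j$. Evaluating at $v_j$ gives $|c_j|d_j\le U+\sum_{l<j}|c_l|d_l$. Hence $|c_j|d_j\le2^jU$, and so $|c_j|\le N^{o(1)}/d_r$. As $|\omega_j(s^2)|\le(s^2+B^2)^j$,

$$\|P\|^2_{L^2(\nu)}\le N^{t+o(1)}d_r^{-2}.$$

The interpolation remainder formula, applied to the real and imaginary parts, gives

$$|F_u(s)-P(s)|\le C\sqrt N\,\frac{(2\pi R)^{2r+2}}{(2r+2)!}(s^2+B^2)^{r+1}.$$

The squared $L^2(\nu)$ norm of the right side is at most $N^{1-t+o(1)}$. Therefore

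$$\Lambda\le N^{o(1)}\big(N^{1-t}+N^td_r^{-2}\big).$$

It remains to bound the probability that $d_r\le\delta:=N^{t-1/2}$.

**Probability of a small $d_r$.** If $d_r\le\delta$, there are disjoint index sets $S,S'$, of sizes $r$ and $r'=M_2-r$, such that

$$\Pi:=\prod_{l\in S,\ i\in S'}|s_i^2-s_l^2|\le\delta^{r'}.$$

There are at most $3^{M_1}=N^{o(1)}$ such pairs. Fix one, and fix $\eta\in(0,1)$.

By Cauchy–Schwarz and boundedness of the densities, $\sup_y\mathrm E|s_i^2-y^2|^{-\eta/2}\le C_\eta$ for some $C_\eta\ge1$. Let $T$ be a spanning tree of the complete bipartite graph on $S$ and $S'$. Integrating out one leaf at a time gives

$$\mathrm E\prod_{\{i,l\}\in T}|s_i^2-s_l^2|^{-\eta/2}\le C_\eta^{M_2}.$$

By symmetry, each edge lies in a fraction $f=(M_2-1)/(rr')$ of the spanning trees. The geometric mean of these products over all trees is therefore $\Pi^{-\eta f/2}$. The arithmetic–geometric mean inequality gives $\mathrm E\,\Pi^{-\eta f/2}\le C_\eta^{M_2}$. By Markov's inequality,

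$$\Pr(\Pi\le\delta^{r'})\le C_\eta^{M_2}\,\delta^{\eta(M_2-1)/(2r)}=N^{-\eta I(t)+o(1)}.$$

Since $\eta<1$ is arbitrary, the lemma follows. □

**Lemma A.7.** *Let the inputs be space-filling.*

*(i) If $\tau<1$ and $\hat K\succeq0$ has rank at most $2M$, then $\Lambda\ge N^{1-\tau-o(1)}$.*

*(ii) Fix any real $\vartheta<1$. If $\hat\nu$ has bounded mass and is supported on $\{\|s\|_\infty^2\le\kappa^\vartheta\}$, then $\Lambda\ge N^{1-1/(2-\vartheta)-o(1)}$. This remains true if $\hat A$ uses a different, bounded noise variance.*

*Proof.* Let $V=[x_n^\alpha]$, with columns indexed by $|\alpha|\le k'=\lfloor2\kappa\rfloor$. Apply (P2) and (P1) on the cube filled by the inputs. Translating this cube to the origin changes coefficient norms by at most a factor $C^{k'}$. We obtain

$$V^TV\succeq N^{1-o(1)}I.$$

Fix $t\in(0,1]$ and put $k=\lfloor t\kappa\rfloor$. For a unit vector $z$ supported on $|\alpha|\le k$, set $u=V(V^TV)^{-1}z$. Then $V^Tu=z$, and we claim that

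$$\|u\|^2\le N^{-1+o(1)},\qquad u^TKu\ge N^{-t-o(1)}.\tag{13}$$

The first bound is immediate. For the second, $P=T_{k'}F_u$ has coefficients $(2\pi\mathrm i)^{|\alpha|}z_\alpha/\alpha!$. The density of $\nu$ is at least $e^{-Ck}$ on $[-\sqrt k,\sqrt k]^D$. Using (P2), then (P1), then $\alpha!\le k^{|\alpha|}$,

$$\|P\|^2_{L^2(\nu)}\ge N^{-o(1)}|P|^2_{\sqrt k}\ge N^{-o(1)}\max_\alpha\frac{z_\alpha^2k^{|\alpha|}}{(\alpha!)^2}\ge N^{-o(1)}k^{-k}.$$

By (10), $\|F_u-P\|^2_{L^2(\nu)}\le N^{-2+o(1)}$, which is negligible. This proves (13).

(i) Take $\tau<t\le1$. Then $\binom{k+D}{D}>2M$, so $z$ can be chosen with $\hat Ku=0$. By (13), $\Lambda\ge N^{1-t-o(1)}$. Let $t\downarrow\tau$.

(ii) Take $t=1/(2-\vartheta)$ and $z$ supported on $|\alpha|=k$. Then $T_{k-1}F_u=0$. On the support of $\hat\nu$, (9) gives $|F_u|^2\le N^{-(2-\vartheta)t+o(1)}=N^{-1+o(1)}$. Hence $u^T\hat Au\le N^{-1+o(1)}$, and (13) gives the claim. □

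**Proof of Proposition 3.1.** *Upper bounds.* If $\tau=0$, use $\Lambda\le CN$. If $\theta>0$, then $M$ exceeds every power of $\log N$, so $Ne^{-\sqrt M}\to0$. Both bounds then follow from Lemma A.4 by letting $\vartheta\uparrow\theta$.

Now let $\theta=0$ and $\tau>0$. Put $t_*=\min\{\tau,1/2\}$, so that $\gamma_0=1-t_*$. For $0<t<t_*$, apply Lemma A.5 to the spectral points. The resulting measure satisfies $\rho\le N^{o(1)}\hat\nu$, because every atom of $\hat\nu$ has mass at least $c/M$. Lemma A.3 with $\vartheta=0$ gives $\Lambda\le N^{1-t+o(1)}$, except with probability $4e^{-M}$.

Letting $t\uparrow t_*$ proves the bound in probability. For $D\ge2$ it also proves the bound on the mean, because $M\ge c\kappa^2$ implies $Ne^{-M}\to0$.

For the mean when $D=1$, take a grid $0=t_0<t_1<\dots<t_g<t_*$ with all gaps at most $\varepsilon$. Split the expectation at the thresholds $N^{1-t_j+\varepsilon}$. Lemma A.6 gives

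$$\mathrm E\Lambda\le N^{1-t_*+2\varepsilon}+\sum_{j=1}^gN^{1-t_j-I(t_j)+2\varepsilon+o(1)}.$$

Moreover,

$$1-t-I(t)=1+\frac{\tau_1}2-t-\frac{\tau_1}{4t}\le1-\sqrt{\tau_1}+\frac{\tau_1}2.$$

The right side exceeds $1-t_*$ exactly when $4/9<\tau<1$. Hence $\mathrm E\Lambda\le N^{\gamma+o(1)}$.

*Lower bounds.* The matrices $A$ and $\hat A$ have the same diagonal, so $\Lambda\ge1$. For $\theta<\vartheta<1$, all spectral points satisfy $\|s\|_\infty^2\le\kappa^\vartheta$, except with probability $CMe^{-c\kappa^\vartheta}\to0$. Apply both parts of Lemma A.7 and let $\vartheta\downarrow\theta$. This gives $\Lambda\ge N^{\gamma_0-o(1)}$ in probability, and hence also in mean.

Finally, let $D=1$ and $4/9<\tau<1$. Put $\vartheta=2-2/\sqrt\tau<0$. All $M\sim\tau\kappa/2$ points satisfy $|s|\le\kappa^{\vartheta/2}$ with probability at least

$$(c\kappa^{\vartheta/2})^M=N^{\tau/2-\sqrt\tau/2+o(1)}.$$

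On this event, Lemma A.7(ii) gives $\Lambda\ge N^{1-\sqrt\tau/2-o(1)}$. Multiplying the two bounds gives $\mathrm E\Lambda\ge N^{\gamma-o(1)}$. □

### A.3. Proof for Proposition 3.2

**(a)** If $\theta<1$, then $m=N^{o(1)}$, and (5) follows from (11) and Proposition 3.1.

Let $\theta=1$ and fix $\varepsilon>0$. By Lemma A.4, $\hat A^{-1}\preceq N^\varepsilon A^{-1}$ except with probability $e^{-\sqrt M}$. Since $\|\Delta\|_2\le NW$, (11) gives

$$2G(Y)\le N^\varepsilon\,\mathrm E\big[a^T\Delta A^{-1}\Delta a\big]+CN^2\|Y\|^2e^{-\sqrt M}.$$

The last term is at most $\|Y\|^2/(NM)$.

Put $\ell(s)=\mathrm{tr}(A^{-1}Z(s))$, so that $ZA^{-1}Z\preceq\ell Z$. Independence of the spectral points and Cauchy–Schwarz give

$$\mathrm E\big[a^T\Delta A^{-1}\Delta a\big]\le\frac Wm\int\ell\,|F_a|^2d\nu\le\frac Wm\|\ell\|_{L^2(\nu)}\|F_a\|^2_{L^4(\nu)}.$$

We have $\ell=\sum_n|F_{u^{(n)}}|^2$, where the $u^{(n)}$ are the columns of $A^{-1/2}$. The triangle inequality and Lemma A.1 yield

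$$\|\ell\|_{L^2(\nu)}\le N^{o(1)}\big(\mathrm{tr}(A^{-1}K)+\mathrm{tr}(A^{-1})/N\big)\le N^{o(1)}.$$

Lemma A.1 also gives $\|F_a\|^2_{L^4(\nu)}\le N^{o(1)}(H(Y)+\|Y\|^2/N)$. Since $\varepsilon$ is arbitrary, (5) follows.

**(b)** Under the model, $\mathrm EH(Y)=\mathrm{tr}(A^{-1}K)\le N^{o(1)}$ and $\mathrm E\|Y\|^2/N=W+\sigma_\epsilon^2$. Averaging (5) gives the upper bound.

If $\gamma>0$, then $m=N^{o(1)}$. The lower bound then follows from Lemma A.2(ii) and Proposition 3.1.

If $\gamma=0$, choose two inputs whose difference $h$ has norm at least a fixed $c>0$. Let $u$ be the difference of the corresponding coordinate vectors. Both $u^TAu$ and $u^T\hat Au$ lie in $[2\sigma_\epsilon^2,\,2\sigma_\epsilon^2+4W]$. The data processing inequality for the statistic $u^TY$ gives

$$\bar G\ge c\,\mathrm E(u^T\Delta u)^2=4c\sum_q\frac{w_q^2}{m_q}\mathrm{Var}\big(\cos(2\pi s_{q,1}^Th)\big).$$

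Each variance is continuous and positive for $h\ne0$, so it is bounded below on the compact range of $h$. Thus $\bar G\ge c/m$.

**(c)** Combine the statements in probability of Proposition 3.1 and Lemma A.2. □

### A.4. Proof for Proposition 3.3

Here $\tau=\infty$, so $\gamma=(1-\theta)/(2-\theta)>0$. Up to a term independent of $\phi$, the quantity $-\mathcal L(\phi)$ is the sum of the nonnegative regularizer and

$$\bar G_\phi=\mathrm E\,\mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,\hat A_\phi)\big).$$

On $\Phi$, the total weight, the noise variance and the Gaussian tail constants are uniformly bounded. Thus for $\theta<\vartheta<1$, Lemma A.7(ii) applies with probability $1-o(1)$, uniformly in $\phi\in\Phi$. Lemma A.2(ii) gives $\inf_\Phi\bar G_\phi\ge N^{\gamma-o(1)}$.

At $\phi_N$, the regularizer is constant and the sampled measure is $N\hat\nu$. Lemma A.5 with $t=1$ gives a norming measure $\rho\le N^{-1+o(1)}(N\hat\nu)$, except with probability $4e^{-M}\le4/N$. Apply Lemma A.3 with $\vartheta=0$ and $t=1$, for which $\beta=-1$. It shows that $\mathrm E\Lambda\le N^{o(1)}$ for $\hat A_{\phi_N}$. The Gaussian KL formula now gives

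$$2\bar G_{\phi_N}\le\mathrm E\Lambda\cdot\mathrm{tr}(A^{-1}K)+2M\log(1+N^2W/\sigma_\epsilon^2)\le N^{o(1)}.$$

Comparing the two bounds proves the claim. □

### A.5. Proof for Proposition 3.4

**(a)** If $\tau=0$, use $\Lambda\le CN$ in Lemma A.2(i). Otherwise, fix $0<t<\min\{\tau,1\}$ and apply Lemma A.5 to the vectors $s_{q,i}/\sqrt\kappa$. Rescaling gives a norming measure $\rho$ on $[-b\sqrt\kappa,b\sqrt\kappa]^D$.

A point in this cube has $\|\epsilon_{q,i}\|\le C$. Its mass in (8) is therefore at least $ce^{-C\kappa}/M=N^{-o(1)}$, and so $\rho\le N^{o(1)}\hat\nu$. Lemma A.3 with $\vartheta=1$ gives $\Lambda\le N^{1-t+o(1)}$, except with probability $4e^{-M}$.

If $D\ge2$ or $M\ge\log N$, the exceptional event contributes $O(1)$ to $\mathrm E\Lambda$. Let $t\uparrow\min\{\tau,1\}$ and apply Lemmas A.2(i) and A.1.

**(b)** Combine Lemma A.7(i) with Lemma A.2(ii). □

## B. Limitations

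- The exponents are proved for bounded inputs, fixed dimension and fixed noise. The bounds (3) and (7) need no such assumptions.
- The factors $N^{o(1)}$ include terms of the form $C^\kappa$, which can be large at practical sample sizes. We report no experiments and claim no numerical gain at a given $N$.
- When the exponent is zero and $M=N^{o(1)}$, the results bound the error by $N^{o(1)}$ but do not decide whether it tends to zero.
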